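# How Many Bits Does a Graph Transformer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stoll, Müller, and Morris showed that their Generalized-Distance Transformer (GDT), which uses ordinary softmax attention, matches the generalized-distance Weisfeiler–Leman algorithm (GD-WL). Their proof needs exact real arithmetic. We determine what happens when the terms summed by attention have relative error $2^{-p}$, while token-wise maps and positional embeddings (PEs) remain exact.

For worst-case errors, one combinatorial quantity determines, within three bits, the precision needed to separate any two graphs. Approximating this precision within any additive constant is NP-hard for node-labeled graphs. Without node identifiers, matching the GD-WL on $n$ nodes takes $\log_2 n\pm O(1)$ bits, regardless of model size. Identifying almost all graphs takes $\frac12\log_2(n/\ln n)\pm O(1)$ bits without PEs, but only four bits with relative random-walk PEs.

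With identifiers, size can replace precision at an exponential cost. Up to polylogarithmic factors, simulating one round takes depth times width $1+n/2^p$ under worst-case errors and $1+n/4^p$ under independent Gaussian errors. The lower bounds on precision and size are unconditional and hold at every depth.

## 1 Introduction

The expressivity of graph transformers is usually measured by comparison with a Weisfeiler–Leman algorithm. Zhang et al. [2023] simulated the GD-WL with a modified attention mechanism. Stoll et al. [2025] then showed that softmax attention with an additive bias suffices. They use the Lindemann–Weierstrass theorem to prove that certain sums of exponentials are distinct, and they conclude that expressivity is governed by the choice of PE.

This argument gives no margin between the sums, whereas the accompanying models run in `bfloat16`, which has eight significant bits. It therefore leaves three questions open. Is softmax still as good as specialized aggregation when arithmetic is inexact? What replaces the GD-WL as the measure of expressivity? Can a larger model compensate for missing bits?

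**Present work.** We answer these questions for relative errors in the sums computed by attention. The first three results concern worst-case errors.

1. Approximately equitable colorings characterize expressivity at every precision. As a consequence, softmax attention is within three bits of every architecture that aggregates by sums (Theorem 1).
2. Unless P = NP, no polynomial-time test captures this expressivity on node-labeled graphs, even up to a constant number of bits (Theorem 2).
3. We determine, up to an additive constant, the bits needed for all graphs and for almost all graphs (Theorems 3 and 4).
4. For one round with node identifiers, we determine the trade-off between precision and size up to polylogarithmic factors, for both worst-case and Gaussian errors (Theorem 5). Edge tokens avoid the worst-case trade-off (Proposition 6).

**Related work.** The characterizations of Zhang et al. [2023], Black et al. [2024], and Stoll et al. [2025] assume exact arithmetic. So does the rational-weight simulation of 1-WL by Kojelis and Lutz [2026]. Aamand et al. [2022] simulate 1-WL with short messages by random hashing, an idea that we reuse. Ahvonen et al. [2025] characterize graph transformers over a fixed floating-point format by logics, whereas we ask how precision must scale with the input.

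Chakrabarti et al. [2026] prove sharp precision thresholds for one attention layer. Communication arguments, such as those of Sanford et al. [2024] and Bechler-Speicher et al. [2026], bound products of resources in which the number of bits enters linearly. In Theorem 5 it enters exponentially. Hahn [2020] and Barbero et al. [2024] showed that a single token has little influence on a long softmax average.

Approximately equitable colorings were studied by Kayali and Suciu [2022] for graph compression. They proved that minimizing the number of colors is NP-hard. Theorem 2 instead concerns the existence of a common coloring of two graphs. Its gadgets are in the style of Cai et al. [1992].

## 2 The GDT at finite precision

### 2.1 Expressivity and equitable colorings

A graph $G$ has node labels, which include any absolute PE. It also has pair values $d_G(u,w)$, which record equality, adjacency, and any relative PE. We assume that for each $n$ only finitely many labels and pair values occur on graphs with at most $n$ nodes.

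*NoPE* means that there is no PE. For the random-walk matrix $P$, *RWSE* is the absolute PE $(P^t_{uu})_{t\le k}$ and *RRWP* is the relative PE $(P^t_{uw})_{t\le k}$, where $k\ge1$.

The *tokens* of $G$ are its nodes and a `[cls]` token with a reserved label. The pairs $(u,\mathtt{cls})$, $(\mathtt{cls},u)$, and $(\mathtt{cls},\mathtt{cls})$ have three reserved values. Given a coloring of the tokens, put
$$m_u(\delta,c)=\#\{w: d_G(u,w)=\delta,\ w\text{ has color }c\}.$$
The GD-WL starts from the labels and, in each round, appends the table $m_u$ to the color of $u$.

**Definition.** A joint coloring of the tokens of $G$ and $H$ is *$\varepsilon$-equitable* if the two `[cls]` tokens share a color, and any tokens $u,u'$ of the same color have the same label and satisfy
$$m_u(\delta,c)\le(1+\varepsilon)\,m_{u'}(\delta,c)\qquad\text{for all }\delta,c.$$
Each count is taken in the token's own graph. Let $\varepsilon^*(G,H)$ be the least $\varepsilon\ge0$ for which such a coloring exists, or $\infty$ if there is none.

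A $0$-equitable coloring refines every round of the GD-WL. Conversely, the stable coloring of two GD-WL-equivalent graphs is $0$-equitable. Hence the GD-WL distinguishes $G$ and $H$ exactly when $\varepsilon^*(G,H)>0$.

### 2.2 Defining the networks and their errors

**Attention.** Each token $u$ has a state $x_u$, which is initially a function of its label. A head of the GDT forms
$$a_{uw}=\exp\big(\langle W_Qx_u,W_Kx_w\rangle+b(d_G(u,w))\big).$$
The bias $b$ is shared across layers and may equal $-\infty$, except when $w=\mathtt{cls}$. For each value coordinate $i$, the head returns
$$\Big(\sum_w a_{uw}(W_Vx_w)_i\Big)\Big/\Big(\sum_w a_{uw}\Big).$$
The denominator is computed once per head and token. The new state is an arbitrary function of the old state and these quotients. The output is the final state of `[cls]`. We write $L$ for the depth and $D$ for the *width*, the number of value coordinates per layer over all heads.

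**Sum networks.** Our lower bounds hold for a larger class. A layer of a *sum network* of width $D$ computes, at each token $u$, $D$ sums $\sum_w t_w$. Each term $t_w$ is an arbitrary function of $(x_u,x_w,d_G(u,w))$. The state is then updated by an arbitrary function of the old state and the sums.

A GDT of width $D$ is a sum network of width at most $2D$. The modified attention of Zhang et al. [2023] and sum-aggregation message passing with a virtual node are also sum networks.

**Errors.** Throughout, $p\ge4$ is real and $\tau=2^{-p}$.

- Under *worst-case errors*, each sum $\sum_w t_w$ may be replaced by any number within $\tau\sum_w|t_w|$ of it. This is the usual form of the error bound for floating-point inner products [Higham, 2002]. A *run* is a choice of all these numbers. A network *separates* $G$ and $H$ if no run on $G$ has the same output as a run on $H$.
- Under *Gaussian errors*, each term is multiplied by its own independent factor $1+\tau\xi$, where $\xi$ is standard normal.

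Errors are worst-case unless stated otherwise.

### 2.3 The expressive power of the GDT at finite precision

**Theorem 1.**

1. If $\tau\ge\varepsilon^*(G,H)$, then no sum network separates $G$ and $H$.
2. For every $n$ and $\tau$, one GDT with $2n+2$ layers separates all pairs $G,H$ on at most $n$ nodes with $8\tau<\varepsilon^*(G,H)$.

For the first statement, the errors hide all differences within a color class. For the second, the network records approximate counts. Any two runs with equal outputs then produce an approximately equitable coloring. See Appendix A for the proofs of this section.

> **Insight 1:** Any pair that a sum network separates with $p$ bits, softmax attention separates with $p+3$ bits.

In exact arithmetic, the GD-WL decides separability in polynomial time. One might expect a version with rounded counts to do the same at finite precision. Unless P = NP, no such test exists.

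**Theorem 2.** For every constant $\kappa$, the following is NP-hard. Given $\tau$ and two node-labeled graphs with NoPE, distinguish between these cases:

- some GDT separates them with $p$ bits;
- no sum network separates them with $p+\kappa$ bits.

The proof builds graphs whose approximately equitable colorings correspond to short solutions of a system of integer equations.

> **Insight 2:** The precision needed to separate two labeled graphs encodes the closest vector problem.

## 3 Precision and positional embeddings

We now evaluate $\varepsilon^*$, first for all graphs and then for typical ones. There are no node identifiers in this section. The proofs are in Appendix B.

**Theorem 3.**

1. If $p\ge\log_2n+3$, one GDT separates all pairs on at most $n$ nodes that the GD-WL distinguishes.
2. Without a relative PE, $p\ge\log_2\Delta+3$ suffices for connected graphs of equal order and maximum degree at most $\Delta$.
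3. For all large $n\equiv7\pmod{12}$, there are two connected planar graphs on $n$ nodes with different degree sequences that no sum network separates when $p\le\log_2n-4$. This remains true with shortest-path distances, RWSE, and RRWP of any length, even used together.

The next result is a finite-precision version of the theorem of Babai, Erdős, and Selkow [1980]. A network *identifies* an $n$-node graph if it separates it from every non-isomorphic graph on at most $n$ nodes.

**Theorem 4.** Let $G,H$ be independent uniformly random graphs on $n$ nodes. The following hold with probability $1-o(1)$.

1. With NoPE and $\tau\ge5\sqrt{\ln n/n}$, no sum network separates $G$ and $H$.
2. With NoPE and $\tau\le\frac1{800}\sqrt{\ln n/n}$, the GDT of Theorem 1 identifies $G$.
3. With RRWP and $p=4$, the GDT of Theorem 1 identifies $G$.

In exact arithmetic, NoPE already identifies almost all graphs. The usual hierarchy of PEs therefore cannot show this benefit of RRWP.

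> **Insight 3:** A PE can save precision on graphs where it adds no distinguishing power.

## 4 Trading precision for size

We now give the nodes identifiers $1,\dots,|V(G)|$ in arbitrary order and allow random weights. A network *simulates $T$ rounds* on $n$ nodes if the following holds for any two graphs on at most $n$ nodes and any identifiers. With probability at least $1-1/n$, their outputs are equal exactly when $T$ rounds of the GD-WL, run without identifiers, fail to distinguish them.

Under worst-case errors, this must hold for all runs. Under Gaussian errors, the probability includes the errors of two independent runs.

**Theorem 5.** Put $s=2^p$ for worst-case errors and $s=4^p$ for Gaussian errors. There is a constant $C$ such that the following hold.

1. Every sum network that simulates one round with NoPE has
$$LD=\Omega\Big(\frac{n}{s\log n}\Big).$$
2. For every PE, $1\le T\le2n$, and $D\ge C\log^3n$, a GDT of width $D$ simulates $T$ rounds with
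$$L=O\Big(T\Big(1+\frac{n\log^2n}{sD}\Big)\Big).$$
3. Under worst-case errors with $p\ge\log_2n+4$, depth $T+1$ and width $O(\log n)$ suffice, and identifiers are unnecessary.

The upper bound counts within groups of about $s$ nodes. The lower bound must handle adaptivity, since a network that has learned a neighborhood can check all of it with two sums. We show that a run is sensitive to many node pairs only if it predicts whether they are edges. A small network that did this would compress a random graph. See Appendix C.

The obstacle disappears when edges have their own tokens, labeled by endpoint identifiers as in Kim et al. [2022].

**Proposition 6.** Give each node and each ordered pair of adjacent nodes a token, labeled with the corresponding identifiers. Under worst-case errors with $p=4$, a one-head softmax transformer of width $O(\log n)$ and depth $O(T\log n)$ simulates $T\le2n$ rounds of 1-WL.

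> **Insight 4:** With node tokens, each missing bit multiplies the required size by two under worst-case errors and by four under Gaussian errors, up to an overall polylogarithmic factor.

## 5 Limitations

The worst-case lower bounds concern guarantees for every implementation that satisfies the error bound. They do not exclude a network tailored to one deterministic rounding rule. Among our lower bounds, only Theorem 5 also covers random errors.

PEs and token-wise maps are exact, and the latter are unrestricted in size and may use thresholds. This strengthens the lower bounds, but it means that the upper bounds account only for attention. The network of Theorem 1 is very wide. Theorem 5 is tight only up to polylogarithmic factors and a factor of $T$. We make no claims about training.

## 6 Conclusion

Under worst-case relative errors, softmax attention remains optimal among sum-based architectures, up to three bits. Its equivalence with the GD-WL, however, needs about $\log_2n$ bits in general. Below that threshold, expressivity is described by approximately equitable colorings, and PEs, identifiers, and tokenization each change what a given precision can achieve.

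## References

- A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
- V. Ahvonen, M. Funk, D. Heiman, A. Kuusisto, C. Lutz. Expressive power of graph transformers via logic. arXiv:2508.01067, 2025.
- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. SIAM J. Comput. 9, 1980.
- F. Barbero et al. Transformers need glasses! Information over-squashing in language tasks. NeurIPS, 2024.
- M. Bechler-Speicher et al. Lost in tokenization: Fundamental trade-offs in graph tokenization for transformers. arXiv:2605.22471, 2026.
- M. Black, Z. Wan, G. Mishne, A. Nayyeri, Y. Wang. Comparing graph transformers via positional encodings. ICML, 2024.
- J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.
- S. Chakrabarti, T. Pitassi, J. Alman. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707, 2026.
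- I. Dinur. Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard. Theoret. Comput. Sci. 285, 2002.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL 8, 2020.
- N. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, 2002.
- M. Kayali, D. Suciu. Quasi-stable coloring for graph compression. PVLDB 16, 2022.
- J. Kim et al. Pure transformers are powerful graph learners. NeurIPS, 2022.
- D. Kojelis, C. Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.
- C. Sanford et al. Understanding transformer reasoning capabilities via graph algorithms. NeurIPS, 2024.
- T. Stoll, L. Müller, C. Morris. Generalizable insights for graph transformers in theory and practice. NeurIPS, 2025. arXiv:2511.08028.
- B. Zhang, S. Luo, L. Wang, D. He. Rethinking the expressive power of GNNs via graph biconnectivity. ICLR, 2023.

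## A Proofs of Section 2

### A.1 Proof of Theorem 1

**First statement.** Fix a $\tau$-equitable coloring. We construct runs in which tokens of equal color have equal states after every layer. This holds initially.

Consider one of the sums at a token $u$ of color $c_0$. By induction it equals
$$\sum_{\delta,c}m_u(\delta,c)\,t(\delta,c),$$
where $t$ is the same for all tokens of color $c_0$. Let $\underline m(\delta,c)$ be the minimum of $m_u(\delta,c)$ over these tokens. Return $\sum\underline m\,t$ at all of them. The error is at most
$$\sum(m_u-\underline m)|t|\le\tau\sum m_u|t|,$$
so the choice is allowed. The new states agree within each color class. In particular, the two outputs agree.

**Second statement.** States are one-hot encodings of colors, and the initial colors are the labels. Use $W_Q=W_K=0$ and one head for each pair value $\delta$. Its bias is $0$ if $d_G(u,w)=\delta$ or $w=\mathtt{cls}$, and $-\infty$ otherwise. Its value coordinates are the indicators of the node colors and the indicator of `[cls]`.

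Divide the output for a node color $c$ by the output for `[cls]`. The denominator cancels, leaving
$$\tilde m=m_u(\delta,c)\,\frac{1+\alpha}{1+\beta},\qquad|\alpha|,|\beta|\le\tau.$$
Record a special symbol if $\tilde m=0$, and $\lfloor\log_{1+\tau}\tilde m\rfloor$ otherwise. The new color consists of the old color and all these records. Only finitely many colors can arise at each layer, so this defines one network for all graphs on at most $n$ nodes.

Two counts with equal records are either both zero or have ratio at most
$$(1+\tau)\Big(\frac{1+\tau}{1-\tau}\Big)^2\le1+8\tau,$$
because $\tau\le1/16$. Counts into the class of `[cls]` agree automatically.

Suppose runs on $G$ and $H$ have equal outputs. Since colors contain their history, the two `[cls]` tokens share a color at every layer. The joint partition of the at most $2n+2$ tokens is refined at each layer, so some layer leaves it unchanged. At that layer, tokens of equal color produced equal records. The partition is therefore $8\tau$-equitable, and $\varepsilon^*(G,H)\le8\tau$. ∎

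### A.2 Proof of Theorem 2

Dinur [2002] proved that the closest vector problem in the $\ell_\infty$ norm is NP-hard to approximate within a factor that grows with the dimension. We use the following consequence for each fixed integer $g$. Given an integer matrix $B$ with independent columns, an integer vector $y$, and an integer $r\ge1$, it is NP-hard to decide whether $\min_{z}\|Bz-y\|_\infty$, over integer vectors $z$, is at most $r$ or exceeds $2gr$. Call these instances *near* and *far*.

**Reduction to small equations.** In a near instance, Cramer's rule bounds the bit length of a witness $z$ by a polynomial. Write the entries of $z$ and of $e=Bz-y$ in binary with unknown signed digits, using $\lceil\log_2(r+1)\rceil$ digits for each entry of $e$. This gives an integer system $Mx=b$ in $N$ unknowns with the following property:

$(*)$ Near instances have a solution in $\{-1,0,1\}^N$. Far instances have no integer solution with $\|x\|_\infty\le g$.

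Next, expand each equation in signed binary as $\sum_{l<\Lambda}2^ls_l(x)=0$, where each $s_l$ is affine with coefficients in $\{-1,0,1\}$. Replace it by
$$s_l(x)+c_l=2c_{l+1}\quad(l<\Lambda),\qquad c_0=c_\Lambda=0.$$
A solution in $\{-1,0,1\}^N$ has integer carries with $|c_l|\le N+1$. Write each carry as a sum of $N+1$ new unknowns. The resulting system still satisfies $(*)$ and has coefficients of absolute value at most $2$.

Choose a prime $q>4g$ of polynomial size, large enough that every solution modulo $q$ with $\|x\|_\infty\le g$ is an integer solution. Call the unknowns *inputs*. Compute the left side of each equation by a chain of gates $x_k=\alpha x_i+\beta x_j$ over $\mathbb Z_q$, where $i\ne j$, $\alpha\ne0$, and $x_k$ is a new variable. Each equation then reads $x_k=b_k$ for its own output variable.

**The graphs.** For $a\in\mathbb Z_q$, let $|a|$ be its cyclic distance from $0$. Both graphs have the following nodes.

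- Each variable $i$ has nodes $(i,a)$ for $a\in\mathbb Z_q$, labeled $i$.
- Each gate has nodes $(a,a')\in\mathbb Z_q^2$, labeled by the gate. The node $(a,a')$ is adjacent to $(i,a)$, $(j,a')$, and $(k,\alpha a+\beta a')$.
- For each input $i$, a path joins $(i,a)$ to $(i,a+1)$. Its two inner nodes are labeled "out" and "in", in this order.
- For each input $i$, the node $(i,a)$ has $q+|a|$ pendant nodes labeled "leaf".

For each output $k$, add a mark to the label of $(k,0)$ in $G$ and to the label of $(k,b_k)$ in $H$.

**Near instances.** Take a solution with inputs in $\{-1,0,1\}$. The shifts $(i,a)\mapsto(i,a+x_i)$ extend to a label-preserving isomorphism between $G$ and $H$ with their leaves removed. Give each node and its image a private color, and color each leaf according to its neighbor.

Corresponding leaf classes have at least $q$ elements and differ in size by at most one. Counts into all other classes agree. Hence $\varepsilon^*\le1/(q-1)\le2/q$.

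**Far instances.** Suppose there is an $\varepsilon$-equitable coloring with $\varepsilon=g/(2q)<1/8$. The counts at `[cls]` show that every color occurs in both graphs. Moreover, nodes of equal color have the same set of neighbor colors.

Fix an input $i$. If two of its nodes share a color, then so do their successors on the cycle. If a color occurred twice on the cycle in one graph, the coloring of that cycle would be constant, because $q$ is prime. This is impossible, since the leaf counts range from $q$ to $q+(q-1)/2$.

Thus the color classes of variable $i$ are the pairs $\{(i,a)_G,(i,a+x_i)_H\}$ for some $x_i\in\mathbb Z_q$. Comparing leaf counts at $a=0$ gives $|x_i|\le\varepsilon q\le g$.

Now suppose the two arguments of a gate are paired by shifts $x_i,x_j$. Then the gate node $(a,a')_G$ shares its color exactly with $(a+x_i,a'+x_j)_H$. Their neighbors labeled $k$ share a color. No other node has that color, since it would need a neighbor in this pair of gate nodes. So variable $k$ is paired by the shift $x_k=\alpha x_i+\beta x_j$.

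The marks force $x_k=b_k$ at every output, which contradicts $(*)$. Hence $\varepsilon^*>g/(2q)$.

Finally, put $\tau=g/(16q)$ with $g\ge2^{\kappa+5}$. By Theorem 1, a GDT separates far instances at error $\tau$. No sum network separates near instances at error $2^{-\kappa}\tau\ge2/q$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3

**First statement.** Distinct positive integers up to $n$ have ratio greater than $1+1/n$. Thus $\varepsilon^*>0$ implies $\varepsilon^*>1/n\ge8\tau$, and Theorem 1 applies.

**Second statement.** In a $(1/\Delta)$-equitable coloring, all nodes of color $c$ have the same number $e_{cc'}$ of neighbors of color $c'$. In each graph, the class sizes satisfy $n_ce_{cc'}=n_{c'}e_{c'c}$. By connectivity, these equations and the order determine the class sizes. The counts of non-neighbors and the counts at `[cls]` therefore agree as well. So $\varepsilon^*\le1/\Delta$ implies $\varepsilon^*=0$.

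**Third statement.** Let $n=12m+7$. Both graphs have one *hub*. A gadget $\Theta_k$ consists of an *apex* and $k$ *middle* nodes, each adjacent to the apex and to the hub. The numbers of copies of $(\Theta_1,\Theta_2,\Theta_3)$ are
$$(m+1,\ 2m,\ m+1)\ \text{ in }G,\qquad(m,\ 2m+2,\ m)\ \text{ in }H.$$
Both graphs are connected and planar, with $n$ nodes and $M=8m+4$ middle nodes. They have different numbers of nodes of degree one. Color each non-hub node by its role and the size $k$ of its gadget, and give the hubs their own color.

A walk started at the hub is, after $t$ steps, at the hub with probability $\alpha_t$, at each middle node with probability $\beta_t$, and at the apex of each $\Theta_k$ with probability $k\gamma_t$. Here
$$\alpha_{t+1}=M\beta_t/2,\qquad\beta_{t+1}=\alpha_t/M+\gamma_t,\qquad\gamma_{t+1}=\beta_t/2.$$
These sequences are the same in both graphs. Until it first reaches the hub, a walk depends only on its starting gadget.

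Splitting walks at that first visit shows that $P^t_{uw}$ depends only on the colors of $u,w$, on whether $u=w$, and on whether they share a gadget. The dependence is the same in $G$ and $H$. This is also true of shortest-path distances.

Consequently, for tokens of one color, each count $m_u(\delta,c)$ is a fixed nonnegative number plus a fixed nonnegative multiple of the number of other gadgets of one size. These gadget numbers have ratio at most $m/(m-1)$ between the graphs. Hence $\varepsilon^*\le1/(m-1)\le16/n$ for large $n$, and Theorem 1 applies. ∎

### B.2 Proof of Theorem 4

Put $\sigma=\sqrt{n\ln n}$. All statements below hold with probability $1-o(1)$.

**First statement.** By Hoeffding's inequality, all degrees in both graphs lie within $\sigma$ of $(n-1)/2$. Giving all nodes one color is therefore $(5\sigma/n)$-equitable.

For the other two statements, consider an $\varepsilon$-equitable coloring of $G$ and an arbitrary graph $G'$, with $\varepsilon<1$. If all nodes of $G$ have different colors, the counts at `[cls]` force each color to occur exactly once in $G'$ too. The neighbor counts then show that the color-preserving bijection is an isomorphism. By Theorem 1, it suffices to prove that every $8\tau$-equitable coloring gives the nodes of $G$ different colors.

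**Second statement.** Let $\varepsilon=\sigma/(100n)\ge8\tau$. Let $k$ be the number of node classes of an $\varepsilon$-equitable coloring in $G$. We use that every atom of $\mathrm{Bin}(m,1/2)$ has probability at most $\min(1/2,m^{-1/2})$.

*Step 1: $k\ge n^{0.1}$.* By Hoeffding's and Markov's inequalities, at most $n^{0.53}$ nodes have degree at least $n/2+0.49\sigma$.

The number of nodes of degree at least $n/2+0.5\sigma$ has mean $n^{1/2-o(1)}$. Two degrees share only one edge variable, so the covariance of two of these indicators is a quarter of the square of a binomial atom at the threshold. That atom is negligible relative to the tail. Chebyshev's inequality thus gives at least $n^{0.49}$ such nodes.

Degrees within a class differ by at most $\varepsilon n=0.01\sigma$. Hence either $k\ge n^{0.1}$, or some class $C$ has size $m\in[n^{0.39},n^{0.53}]$.

In the latter case, the numbers of neighbors in $C$ of the nodes of any one class lie in a window of at most $\varepsilon m+1$ consecutive integers. Fix a set $C$ of this size and a window. The nodes outside $C$ fall into the window independently, each with probability at most
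$$\varepsilon\sqrt m+m^{-1/2}\le n^{-0.19}.$$
The probability that at least $n^{0.85}$ of them do so is at most $\exp(-n^{0.85})$. There are only $\exp(O(n^{0.53}\ln n))$ choices of set and window. So every class has at most $2n^{0.85}$ nodes, and again $k\ge n^{0.1}$.

*Step 2: $k>0.9n$.* Fix a partition with $n^{0.1}\le k\le0.9n$, and take its $\ell=\lceil n^{0.09}\rceil$ smallest classes. Each has at most $2n^{0.9}$ nodes, so together they have $o(n)$ nodes. Choose a representative in every other class. At least $n/20$ nodes lie in those other classes and are not representatives.

Condition on the edges at the representatives. For each such node and each small class, of size $m$, the neighbor count must be within $\varepsilon m$ of the representative's count. If $\varepsilon m<1$, this has probability at most $1/2$. Otherwise it has probability at most $3\varepsilon\sqrt m\le1/2$.

These events involve disjoint sets of edges. So the partition is $\varepsilon$-equitable with probability at most $2^{-\ell n/20}$. A union bound over at most $n^n$ partitions completes the step.

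*Step 3: $k=n$.* Since $k>0.9n$, more than $0.8n$ classes are singletons. Any two nodes differ in their adjacency to at least $0.4n$ other nodes, and hence to some singleton. They cannot share a color.

**Third statement.** Here $8\tau=1/2$. The one-step RRWP entry from $u$ to any neighbor is $1/\deg u$, so nodes of equal color have equal degree.

Babai et al. [1980] proved that the $\lfloor3\log_2n\rfloor$ largest degrees each occur once, and that the remaining nodes have pairwise different neighborhoods among these nodes. The former nodes are therefore singleton classes, which forces all other nodes to be singleton classes. ∎

## C Proofs of Section 4

### C.1 The lower bound in Theorem 5

Fix the weights and identifiers. Represent the graph by $x\in\{0,1\}^N$, where $N=\binom n2$, and let $x\oplus e$ be the graph with the pair $e$ flipped. One round distinguishes $x$ from $x\oplus e$. We may assume $\tau\ge1/n$, since otherwise the bound is trivial.

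A run computes $R=(n+1)LD$ sums, which we order layer by layer. Given the earlier answers, all current states are known. For a sum at a node $u$, the term of another node $w$ is then one of two known numbers $t_w(0),t_w(1)$, selected by $x_{uw}$. All other terms, including those of sums at `[cls]`, are known. Put
$$\mu_w=\max(|t_w(0)|,|t_w(1)|).$$
Let $M$ be the largest absolute value of an actual term. It can be specified by an index and one bit.

**Worst-case errors.** Let $W$ be the sum of the absolute values of the actual terms. Consider the run that rounds each sum to the nearest multiple of $\tau M$, returning $0$ if $M=0$. Its errors are at most $\tau W/2$. Each answer can be specified by $O(\log n)$ bits.

Say that a sum at $u$ *exposes* the pair $uw$ if $\mu_w>\tau W/8$. Suppose $e$ is never exposed. With the states fixed, flipping $e$ changes each sum by at most $\tau W/4$ and leaves the new absolute sum $W'$ at least $3W/4$. The old answer has error at most $3\tau W/4\le\tau W'$. By induction, the same answers form a run on $x\oplus e$, so the two graphs are not separated.

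We now bound the number $U$ of exposed pairs. For each sum, record:

- its answer;
- the number of pairs it exposes, which identifies them as those with the largest $\mu_w$;
- the exposed $w$ for which $|t_w(x_{uw})|=\mu_w$.

The last list has fewer than $8/\tau$ entries. Include the bit $x_{uw}$ with each of them. For every other exposed $w$, the bit $x_{uw}$ is the unique one that minimizes $|t_w|$.

The whole record has a fixed length $\Lambda=O(R\log n/\tau)$. It determines the states, the exposed pairs, and their bits. A record with $U$ exposed pairs is therefore shared by at most $2^{N-U}$ graphs. So $U\le\Lambda+n$ for all but a $2^{-n}$ fraction of graphs.

If $LD=o(\tau n/\log n)$, then $\Lambda=o(n^2)$. For uniformly random $x$ and $e$, the two graphs are then separated with probability $o(1)$. Averaging over the weights gives a fixed pair on which the simulation fails.

**Gaussian errors.** Assume $LD=o(\tau^2n/\log n)$, and let $x$ be uniform. Now let $W$ be the Euclidean norm of the actual terms. The answer is normal, with the true sum as its mean and standard deviation $\tau W$.

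Choose $\widehat W=2^jM$ with $W\le\widehat W<2W$, or $\widehat W=0$ if $W=0$. This number has an $O(\log n)$-bit description. Let $Y$ consist of all answers and all these descriptions.

When $\widehat W>0$, the answer divided by $\widehat W$ has mean of absolute value at most $\sqrt{n+1}$ and standard deviation in $[\tau/2,\tau]$. The Gaussian maximum-entropy bound shows that it adds $O(\log(n/\tau))$ bits of information about $x$. By the chain rule,
$$I(x;Y)=O(R\log n)=o(n^2).$$

Give each pair $e$ two accounts, $(e,0)$ and $(e,1)$. For each sum at a node $u$ and each node $w\ne u$, charge
$$\mu_w^2/(\tau\widehat W)^2$$
to $(uw,b)$, where $b$ is the first bit with $|t_w(b)|=\mu_w$. The charge is $0$ if $\mu_w=0$, and $\infty$ if $\widehat W=0<\mu_w$. All charges are determined by $Y$. Each sum charges at most $\tau^{-2}$ in total to the true accounts $(e,x_e)$.

Fix a small $\eta>0$, and call $e$ *exposed* if its two accounts total more than $\eta$. For each exposed pair, guess that $x_e$ is the bit with the smaller account. A wrong guess means that the true account exceeds $\eta/2$. So there are at most $K=2R/(\eta\tau^2)$ wrong guesses.

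If $U$ pairs are exposed, then $Y$ leaves at most $2^{N-U}n^{2K}$ possibilities for $x$. Therefore
$$\mathbb E\,U\le I(x;Y)+2K\log_2n=o(n^2).\tag{1}$$

Now fix $x$ and $e$, and compare the laws $\mathbb P_x$ and $\mathbb P_{x\oplus e}$ of the answers. Given the same earlier answers, consider a sum that charges $c\le\eta$ to $e$. Flipping $e$ changes both the mean and the standard deviation by $O(\sqrt c\,\tau W)$. The Kullback–Leibler divergence between the two conditional laws is thus $O(c)$.

Define a hybrid process, with charges always computed from $x$ and the earlier answers. It follows $\mathbb P_{x\oplus e}$ while the total charge to $e$, including the current sum, is at most $\eta$. Afterwards it follows $\mathbb P_x$.

By the chain rule and Pinsker's inequality, the hybrid is within $O(\sqrt\eta)$ of $\mathbb P_x$ in total variation. It can be coupled to agree with $\mathbb P_{x\oplus e}$ unless $e$ is exposed. Hence
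$$d_{\mathrm{TV}}(\mathbb P_x,\mathbb P_{x\oplus e})\le\mathbb P_x(e\text{ is exposed})+O(\sqrt\eta).$$
By (1), for small fixed $\eta$ and large $n$, the average of this distance over $x$, $e$, and the weights is below $1/2$.

On the other hand, a simulation gives equal outputs in two independent runs on $x$, and different outputs on $x$ and $x\oplus e$, each with probability at least $1-1/n$. This forces the average distance to be at least $1-2/n$, a contradiction. ∎

### C.2 The upper bounds in Theorem 5

**Hashing.** Use $r=\lceil C_0\log n\rceil$ heads with $W_Q=W_K=0$. Head $i$ assigns each pair value $\delta$ an independent uniform weight $a_i(\delta)\in\{1,2\}$, through the bias $\ln a_i(\delta)$. The weight on `[cls]` is always $1$.

After the initial labels, colors are $r$-bit strings. In each round, choose fresh uniformly random sets $K_1,\dots,K_r$ of colors. Each token $u$ computes the integers
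$$F_i(u)=\sum_{\text{nodes }w:\ \mathrm{color}(w)\in K_i}a_i(d_G(u,w)).$$
Its new color is a fresh random $r$-bit hash of its old color and $(F_i(u))_{i\le r}$.

Fix $G$ and $H$. Consider two tokens whose GD-WL count tables in some round differ by a nonzero matrix $E(\delta,c)$. This matrix does not depend on the random choices. For each head, $\sum_\delta a_i(\delta)E(\delta,\cdot)\ne0$ with probability at least $1/2$. So this holds for at least $r/4$ heads, except with probability $e^{-\Omega(r)}$.

If the current colors induce the GD-WL partition, each such head gives different values of $F_i$ with probability at least $1/2$, independently. The final hash collides with probability $2^{-r}$. Tokens with equal GD-WL colors always receive equal colors.

For large $C_0$, a union bound over $O(n^3)$ pairs and rounds gives failure probability at most $1/(2n)$. After $T+1$ updates, the two `[cls]` colors agree exactly when the color histograms after $T$ rounds agree.

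It remains to compute each $F_i(u)$ exactly. Fix $u$ and a head, and let $\omega(X)\in[|X|,2|X|]$ be the integer total weight of a token set $X$. Using the indicator of $X$ as a value coordinate gives a noisy $\omega(X)$, divided by a denominator common to the head. Split the nodes into groups by identifier. We recover $\omega(X)$ for the part $X$ of each group whose color lies in $K_i$, and add the results.

**Worst-case errors.** Use groups of size $\lfloor1/(16\tau)\rfloor$, and divide by the output for $\{\mathtt{cls}\}$. The error is at most
$$\omega(X)\,\frac{2\tau}{1-\tau}<\frac12,$$
so rounding recovers $\omega(X)$. If $p\ge\log_2n+4$, there is only one group. This proves the third statement.

**Gaussian errors.** Use groups of size $s_0=\lfloor\tau^{-2}\rfloor$. Repeat each value coordinate $O(\log n)$ times and average. With probability at least $1-1/(2n)$, every averaged numerator then has error at most $\tau\sqrt{|X|}/50$.

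Suppose $\omega(Z)$ is known, $|X|\le2|Z|$, and $|X|\le2s_0$. Multiply the ratio of the outputs for $X$ and $Z$ by $\omega(Z)$. This estimates $\omega(X)$ with error at most
$$2\Big(\frac{\tau\sqrt{|X|}}{50}+\frac{2\tau|X|}{50\sqrt{|Z|}}\Big)<\frac12.$$

Let $Z_j$ consist of `[cls]` and the nodes with identifier below $2^j$, up to the first $j$ with $2^j>\min(s_0,n)$. Starting from $\omega(Z_0)=1$, the token-wise map recovers each $\omega(Z_j)$ from the previous one. The last set is at least as large as every group, so it serves as the reference for all of them. This adds $O(\log n)$ sets per head.

In both models there are $O(1+n/s)$ groups. A layer of width $D\ge C\log^3n$ handles $\Omega(D/\log^2n)$ of them, and partial sums are kept in the state. This gives the stated depth. ∎

### C.3 Proof of Proposition 6

**Lookup.** Suppose each token other than `[cls]` holds a key in $\{\pm1\}^\ell$ and a payload of bits, where equal keys carry equal payloads. Give `[cls]` the zero payload.

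For a query $q\in\{\pm1\}^\ell$, use the logit $\beta\langle q,k\rangle$ on key $k$. Using one extra coordinate, give `[cls]` the logit $\beta(\ell-1)$. Take $\beta=\ln(100(n^2+1))$.

If some key equals $q$, the matching tokens receive attention at least $0.99$. Otherwise `[cls]` does. Each computed coordinate is therefore within $0.01+2\tau/(1-\tau)<1/2$ of the desired bit. So one layer retrieves the payload exactly, or returns zero if the key is absent. Tokens not involved in a lookup use a dummy key and the zero payload.

**One round.** Each token $(u,v)$ retrieves the color of $v$. It maps this color by a fresh random function to $\mathbb Z_Q$, where $Q$ is a prime of order $n^6$.

After step $j$, the token $(u,v)$ holds the sum of these values over the neighbors of $u$ whose identifiers agree with that of $v$ outside the last $j$ bits. It performs the next step by looking up $u$ together with the sibling prefix and adding the result.

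After $O(\log n)$ steps, node $u$ retrieves the sum over its neighborhood. It hashes this sum together with its old color into $\mathbb Z_Q$. Different multisets have equal sums with probability $1/Q$, and different hash inputs collide with probability $1/Q$.

The same summation over the node tokens gives the final readout. All keys and payloads have $O(\log n)$ bits. A union bound over $O(n^3)$ comparisons completes the proof. ∎
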